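# The Spectral Student Posterior Mean Has No Polynomial Rate in Matrix Completion, Even After Clipping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the posterior mean under the spectral scaled Student prior in matrix completion with general sampling. Mai (2021) states a near-minimax oracle inequality for this estimator and asks whether its leading constant and its logarithmic factor can be improved. We show that no inequality of this kind holds. For every $A$, we construct a bounded matrix of bounded rank and a sampling distribution such that, with probability tending to one, the posterior mean exceeds $n^A$ on a set of zero entries of sampling mass at least $1/\operatorname{polylog} n$. Clipping the mean to the known range of the entries therefore restores no polynomial rate. Clipping each draw from the same fractional posterior before averaging gives the minimax rate up to a logarithm.

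## 1. Introduction

In recommender systems, imaging and other applications, one wishes to estimate an $m\times m$ matrix of small rank $r$ from $n$ noisy entries. Penalized methods for this problem are well understood, and the minimax rate is $rm/n$ up to logarithms (Koltchinskii et al., 2011; Klopp, 2014).

Bayesian methods use either a factorization prior (Salakhutdinov and Mnih, 2008) or a prior on the spectrum (Yang et al., 2018; Dalalyan, 2020). For a bounded factorization prior, Mai and Alquier (2015) proved that the posterior mean satisfies an oracle inequality under every sampling distribution. Mai (2021, Theorem 1) states such an inequality for the unbounded spectral scaled Student prior, with leading constant below 2 and remainder of order $rm\log(m)/n$. That paper raises two questions: whether the constant can be 1, and whether the logarithm can be removed.

Later, Mai and Alquier (2022) proved an oracle inequality for this prior after inserting an entrywise projection into both the empirical risk and the posterior average. They describe the projection as a technical device. This leaves open what the original estimator does.

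In this paper we show that the original estimator fails, and that projecting it afterwards does not repair it. The second statement is the harder one. One rarely sampled entry can make an unclipped risk large, but it hardly affects a clipped risk. Moreover, a typical posterior draw is accurate outside a set of mass $O(rm\log(m)/n)$. Our example makes the mean wrong on a polynomially larger set, by assigning to each of its entries a rare posterior event on which that entry is enormous and positive.

## 2. Bayesian matrix completion

### 2.1 Model

We use the sampling model of Mai and Alquier (2015), on which the proof in Mai (2021) rests:
$$Y_t=M^*_{X_t}+\mathcal E_t,\qquad t=1,\dots,n.$$
The positions $X_t$ are i.i.d. from a distribution $\Pi$ on $\{1,\dots,m\}^2$, and $\|M^*\|_\infty\le1$. Write $\|M\|_{F,\Pi}^2=\sum_{ij}\Pi_{ij}M_{ij}^2$. The posterior and its mean are
$$\hat\rho_\lambda(dM)\propto\exp\Big(-\frac\lambda n\sum_{t}(Y_t-M_{X_t})^2\Big)\pi(dM),\qquad \hat M_\lambda=\int M\,\hat\rho_\lambda(dM).$$
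We denote entrywise projection onto $[-1,1]$ by $\operatorname{clip}$.

### 2.2 The spectral scaled Student prior

For square matrices, the prior with scale $\tau>0$ is
$$\pi(M)\propto\det(\tau^2\mathbf I_m+MM^\top)^{-(m+1)}.$$
Its negative logarithm grows only logarithmically in each singular value. It can therefore prefer one enormous singular value to several moderate ones.

### 2.3 Theoretical results

**Assumption 1.** The noise is i.i.d. $\mathcal N(0,\sigma^2)$, independent of the positions, and $\lambda=\beta n$. The constants $\sigma\ge0$ and $\beta>0$ satisfy $2\beta\sigma^2\le1$.

**Assumption 2.** For a fixed $\epsilon\in(0,1)$, we have $m^{1+\epsilon}\le n\le m^2$ and $e^{-m}\le\tau\le m^{3/4}n^{-1/2}$.

Assumption 1 covers the temperature of Mai (2021), the ordinary posterior, and noiseless data. Assumption 2 covers the scale $\tau^2=2r/(mn)$ used in that paper's proof. When $n\le m^{3/2}$, it also covers the scale $\tau=1$ used in its experiments.

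**Theorem 1.** *Let Assumptions 1 and 2 hold and fix $A\ge1$. There is an integer $r=r(\epsilon,A,\beta)$ with the following property. For all large $m$, there are a matrix $M^*\in\{0,\frac12,1\}^{m\times m}$ of rank at most $r$ and a distribution $\Pi$, neither depending on $\tau$, such that $\|M^*\|^2_{F,\Pi}\le\sqrt{m/n}$ and*
$$\Pi\big\{(i,j):\ M^*_{ij}=0,\ (\hat M_\lambda)_{ij}\ge n^A\big\}\ \ge\ (\log n)^{-133r}$$
*with probability tending to one as $m\to\infty$, uniformly in $n$ and $\tau$.*

The proof is in Appendix A.2. The next statement follows at once.

**Corollary 2.** *In this example, with probability tending to one,*
$$\|\hat M_\lambda-M^*\|^2_{F,\Pi}\ge n^{A},\qquad \|\operatorname{clip}(\hat M_\lambda)-M^*\|^2_{F,\Pi}\ge(\log n)^{-133r}.$$

Taking $M^*$ itself as the oracle shows that Theorem 1 of Mai (2021) is false as stated. It stays false with any leading constant, with any remainder $O(n^{-c})$, and with the clipped mean in place of the mean. Taking the zero matrix as the oracle shows that it already fails for oracle rank one, even with leading constant $(n/m)^{1/3}$. Since the clipped risk is at most 4, our lower bound for it is optimal up to a power of $\log n$.

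The gap in that paper's argument lies in its Theorem 2, which is imported from Mai and Alquier (2015). There, the Bernstein moment conditions are verified only for matrices with bounded entries.

The posterior itself behaves well, as the following consequence of known results shows.

**Proposition 3.** *Under Assumption 1 with $0<2\beta\sigma^2<1$, for every $\Pi$ and every $M^*$ of rank at most $r$ with $\|M^*\|_\infty\le1$,*
$$\mathbb E\int\|\operatorname{clip}(M)-M^*\|_{F,\Pi}^2\,\hat\rho_\lambda(dM)\le C_{\beta,\sigma}\Big(\tau^2+\frac{rm\log(1+m/\tau)}n\Big).$$
*By Jensen's inequality, the same bound holds for the estimator $\int\operatorname{clip}(M)\,\hat\rho_\lambda(dM)$.*

At the tuning of Mai (2021), the order of clipping and averaging thus decides between a near-minimax rate and no polynomial rate.

## 3. The counterexample

### 3.1 Construction

Put $W=16+400/\beta$ and $C_0=250\beta W$. Fix an integer $k$ with $\epsilon(k-1)/16\ge4C_0+2A+2$, and set
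$$\ell=\log m,\quad D=n/m,\quad K=D^{1/4},\quad S=K^{k-1},\quad \Lambda=\ell^{11k},$$
$$B=\lfloor D\Lambda^{-10}\rfloor,\quad d=\lfloor\tfrac14\log_2S\rfloor,\quad \kappa=2^{-d}.$$
Then $d=O(\ell)$ and
$$\kappa^{-1}\ge m^{4C_0+2A+1}.\tag{1}$$

View rows and columns as distinct vertices of a bipartite graph, and entries as edges. The support of $\Pi$ consists of the following vertex-disjoint pieces.

- There are $q=\lfloor m/(2k+2)\rfloor$ **stars**. Each is one row joined to $k+1$ columns.
- There are $\lfloor m/\ell\rfloor$ **triangles**. Each is the upper triangle, including the diagonal, of a $k\times k$ submatrix.
- There are $\lfloor m/(B\Lambda^2)\rfloor$ **blocks**.

A block has two *hubs*, a row $a$ and a column $b$. It contains three kinds of objects.

- There are $B$ **chains**. Each is a path $j_0,i_0,j_1,i_1,\dots,j_{3d},i_{3d}$ of alternating columns and rows. The chains share $i_d=a$ and $j_{2d}=b$, and are otherwise disjoint.
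- There are $2B$ **switches**. Each is a path of length three between the hubs, with two new inner vertices. Its edges are called, in order, *heavy*, *link* and *light*. The vertex between the link and the light edge is its *test vertex*. In $B$ switches the heavy edge meets $a$, so the test vertex is a row. In the other $B$ it meets $b$, so the test vertex is a column.
- There are $B^2$ **test edges**, joining every test row to every test column.

The values and sampling intensities are as follows.

| Edge $e$ | $M^*_e$ | $n\Pi_e$ |
|---|---|---|
| star | $0$ | equal shares of the remaining mass |
| triangle | $1$ on the diagonal, $0$ above it | $K^2$ |
| chain, $(i_t,j_t)$ | $1$ | $\Lambda^4$ |
| chain, $(i_t,j_{t+1})$ | $1/2$ | $\Lambda^4$ |
| heavy | $1$ | $100W\ell$ |
| link | $0$ | $D$ |
| light | $1$ | $W\ell$ |
| test | $0$ | $1$ |

Triangles and blocks use $o(m)$ vertices and mass $o(1)$. So the graph fits in the matrix, and star edges have intensity $(2+o(1))D$. The test edges have total mass $(1+o(1))\Lambda^{-12}$. The table also gives $\|M^*\|^2_{F,\Pi}=O(D^{-1/2}/\ell)$.

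We extend $M^*$ to the whole matrix as follows.

- Between any two triangles, repeat the identity matrix.
- Across all blocks, give a chain row and a chain column the value $1$ if their indices have equal parity, and $1/2$ otherwise.
- Give a chain vertex and an inner switch vertex the value $1$, and two inner switch vertices the value $0$.
- Set all other entries to zero.

There are $k+3$ distinct nonzero rows, so the rank is at most $r=k+3$.

### 3.2 Outline of the argument

A triangle can be fitted to accuracy $1/K$ by the rank-one matrix $(K^{i-j})$, whose unobserved corner equals $S$. The stars penalize each additional singular value. Together they force the posterior to be nearly of rank one, $M_{ij}\approx x_ix_j$, at scale $S$. The chains then force $x_ax_b\approx\kappa$.

In rank one, the product of the heavy and light entries of a switch equals $x_ax_b$ times its link entry. A switch therefore cannot fit all three of its edges. Usually it gives up the light edge, and its test vertex is almost zero. With probability roughly $m^{-C_0}$ or more, it gives up the heavy edge instead.

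If a row switch and a column switch both give up their heavy edges, their test entry is about $1/\kappa$. When that entry is unobserved, the test data barely notice. This event contributes about $m^{-2C_0}/\kappa$ or more to the posterior mean. The proof makes this precise and rules out cancellation.

## 4. Conclusion

Under general sampling, the spectral Student posterior mean has no polynomial rate on bounded matrices of bounded rank, with or without a final projection. Questions about sharp constants and logarithms must be asked of another estimator, such as the average of clipped draws.

The example is asymptotic and its rank is a large constant. It uses repeated observations and strongly non-uniform sampling, so it says nothing about uniform sampling. We have not determined whether the clipped risk can stay bounded away from zero.

## Appendix A

### A.1 Further related work

Earlier guarantees for Bayesian matrix completion use a bounded prior (Mai and Alquier, 2015), a truncated posterior (Suzuki, 2015), a Rényi loss (Alquier and Ridgway, 2020), or projected draws (Mai and Alquier, 2022). Theorem 1 contradicts none of them. We know of no earlier lower bound of this kind for a clipped posterior mean in matrix completion.

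Salakhutdinov and Srebro (2010) showed that non-uniform sampling can harm nuclear-norm regularization. It is also known that lowering the rank of a fit can drive an unobserved entry to infinity (Gillis and Glineur, 2011; Razin and Cohen, 2020), and our triangles use this idea. The last step of our proof is a leave-one-out argument of the usual type.

### A.2 Proofs

Constants $c,C>0$ depend only on $\epsilon,A,\beta,\sigma$, and $m$ is large. A quantity is *negligible* if it is $O(m^{-N})$ for every fixed $N$, uniformly. We use three facts.

**(F1)** (Aldous, 1981; Kallenberg, 1988.) Suppose that the law of every finite corner of an infinite random array is invariant under left and right orthogonal transformations. Then the array has the law of
$$s_0\zeta_{ij}+\sum_{p\ge1}s_pg_{ip}g_{jp}.$$
Here rows and columns carry distinct labels, and all the $\zeta$ and $g$ variables are i.i.d. standard normal. The random coefficients $s_0\ge0$ and $s_1\ge s_2\ge\dots\ge0$ are square summable and independent of these variables.

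**(F2)** (Janson, 1997, Chapters 5 and 6.) Let $f$ be a polynomial of degree at most $h$ in Gaussian variables, or an $L^2$ limit of such polynomials. Then $P(|f|>t\,E|f|)\le C_h\exp(-c_ht^{2/h})$.

**(F3)** A convex combination of $\chi^2_N$ variables exceeds $t$ with probability at most $2^{N/2}e^{-t/4}$. This follows from the inequalities of Jensen and Markov.

#### The prior

For a sequence $s=(s_p)_{p\ge1}$, put $|s|^2=\sum_ps_p^2$ and $\omega^2=\sum_{p\ge2}s_p^2$. Define
$$\mathcal G_0=\{S\le s_1\le2S,\ \omega^2\le2/D\}\ \subset\ \mathcal G=\{S/\Lambda\le s_1\le S\Lambda,\ \omega^2\le\Lambda/D\}.$$

**Lemma 4.** *The prior $\pi$ is the law of $M_{ij}=\sum_ps_pg_{ip}g_{jp}$, where the law $\mu$ of $s$ satisfies $\int|s|^2d\mu=\tau^2$ and $\mu(\mathcal G_0)\ge e^{-Cm}$.*

*Proof.* The $N\times N$ Student matrix $M^{(N)}$ has i.i.d. $\mathcal N(0,\Sigma)$ columns given $\Sigma$, where $\tau^2\Sigma^{-1}$ is standard Wishart with $N+2$ degrees of freedom. These laws are consistent under taking corners (Dawid, 1981), so (F1) applies.

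Let $\Sigma_{[J]}$ be the leading $J\times J$ block of $\Sigma$, and regress a later row on the first $J$ rows. By the Wishart decomposition, the residual variance is $v\sim\tau^2/\chi^2_{J+3}$, with mean $\tau^2/(J+1)$. Given $v$, the coefficient vector is $\mathcal N(0,v\tau^{-2}\mathbf I_J)$. The pair is independent of $\Sigma_{[J]}$.

Hence the squared Frobenius distance from $M^{(N)}/N$ to the matrices of rank at most $J$ has mean at most $\tau^2/(J+1)$. This squared distance is also at least $s_0^2-o_P(1)$, as one sees by truncating the series and using $\|\zeta\|_{\rm op}=O_P(\sqrt N)$. Letting $J\to\infty$ gives $s_0=0$. The case $J=0$ gives $\int|s|^2d\mu=\tau^2$. By truncation and the law of large numbers, the singular values $\sigma_p$ of $M^{(N)}$ satisfy
$$\Big(\sigma_1/N,\ \sum_{p\ge2}\sigma_p^2/N^2\Big)\to(s_1,\omega^2)\quad\text{in probability}.\tag{2}$$

The same regression and Fatou's lemma give
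$$E\big[\,|s|^2\mid\Sigma_{[J]}\big]\le(\tau^2+\operatorname{tr}\Sigma_{[J]})/(J+1).$$
Take $J=\lceil2\tau^2D\rceil\le3\sqrt m$. A standard $J\times(J+2)$ Gaussian matrix has all singular values above $\sqrt J$ with probability at least $e^{-CJ^2}$, as follows by shifting its mean by $C\sqrt J\,[\mathbf I_J\ 0]$. On that event $\operatorname{tr}\Sigma_{[J]}\le\tau^2$. Markov's inequality now gives $\mu(|s|^2<2/D)\ge e^{-Cm}$.

Next we exclude very small $s_1$. For two rows $i\neq i'$, the covariance $\Sigma_{ii'}=\sum_ps_p^2g_{ip}g_{i'p}$ has conditional second moment at most $s_1^2|s|^2$. Inverting a $2\times2$ Wishart matrix gives
$$|\Sigma_{ii'}|\ge\tau^2|\cos\angle(\xi,\xi')|/(|\xi||\xi'|)$$
for independent standard normal $\xi,\xi'\in\mathbb R^4$. Thus $P(|\Sigma_{ii'}|\le t\tau^2)\le Ct$, and $\mu(s_1\le\delta,|s|\le1)\le C\delta/\tau^2$. Since $\tau\ge e^{-m}$, the pigeonhole principle yields $\delta\in[e^{-Cm},1]$ with
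$$\mu(\delta<s_1<2\delta,\ \omega^2<2/D)\ge e^{-Cm}.$$

The ordered singular values of $M^{(N)}$ have density proportional to
$$\prod_p(\tau^2+\sigma_p^2)^{-N-1}\prod_{p<p'}(\sigma_p^2-\sigma_{p'}^2).$$
For $t\ge1$, the map $\sigma_1\mapsto t\sigma_1$ therefore multiplies probabilities by at least $t^{-2(N+1)+2(N-1)+1}=t^{-3}$. Take $t=S/\delta$, and conclude by (2) and the portmanteau theorem. ∎

No other property of the prior is used in proving Theorem 1. From now on, posteriors are laws of $(s,g)$, and $\mathsf E_s,\mathsf P_s$ refer to the prior given $s$. For each vertex $i$, write
$$x_i=\sqrt{s_1}\,g_{i1},\qquad V_i=\sum_{p\ge2}s_p^2g_{ip}^2,\qquad M_{ij}=x_ix_j+R_{ij}.$$
Under $\mathsf P_s$, the residual $R$ is independent of $x$, and $\mathsf E_sR_{ij}^2=\omega^2$.

#### The data

Let $N_e$ be the number of observations of the edge $e$, let $y_e$ be their average, and put $w_e=\beta N_e$. There are at most $m$ non-test edges. With probability $1-o(1)$, the following statements hold.

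1. Every non-test edge has $N_e/(n\Pi_e)\in[\frac12,2]$ and $w_e(y_e-M_e^*)^2\le2\ell$.
2. The sum of $w_ey_e^2$ over star edges is at most $m$.
3. Every test edge has $N_e\le\ell$.
4. At least a third of the test edges are unobserved.

The first three follow from binomial and chi-square tail bounds. The fourth follows from Chebyshev's inequality, because the events $\{N_e=0\}$ are negatively correlated and have probability $e^{-1}+o(1)$.

Fix positions and non-test noise satisfying these statements. Until the end of the proof of Theorem 1, $\mathbb E$ and $\mathbb P$ refer only to the noise on test edges.

For a set $T$ of test observations, put
$$Q_T=\sum_{t\in T}M_{X_t}^2,\qquad F_T=\exp\Big(2\beta\sum_{t\in T}\mathcal E_tM_{X_t}-\beta Q_T\Big).$$
The likelihood is proportional to $e^{-H}F_T$, where $H=\sum_{e\text{ non-test}}w_e(M_e-y_e)^2$ and $T$ contains all test observations. For fixed $M$, we have $\log F_T\sim\mathcal N(-\beta Q_T,4\beta^2\sigma^2Q_T)$. Hence
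$$\mathbb EF_T\le1,\tag{3}$$
$$Q_T\le\Lambda^{-3}\ \Longrightarrow\ \mathbb E|F_T-1|=o(1)\ \text{ and }\ \mathbb P(F_T<\tfrac12)\text{ is negligible}.\tag{4}$$

For a set $U$ of test vertices, let $\rho^U$ be the posterior with all test observations incident to $U$ deleted. Given $s$, the stars, triangles and blocks are independent under each $\rho^U$. We write $\rho[f]=\int f\,d\rho$.

#### Stars and triangles

Let $\Phi(s)=\mathsf E_se^{-H'}$, where $H'$ is the part of $H$ coming from stars and triangles. Put $\Phi_*=(DS^2)^{-q/2}$.

**Lemma 5.** *We have $\Phi\ge e^{-Cm}\Phi_*$ on $\mathcal G_0$, and $\Phi\le e^{-cm\log\ell}\Phi_*$ outside $\mathcal G$.*

*Proof.* Let $s\in\mathcal G_0$. In a star with centre $i$, require $|g_{i1}|\le(S\sqrt D)^{-1}$, require $|g_{j1}|\le1$ at the leaves, and require $\sum_jR_{ij}^2\le4(k+1)/D$. This has probability at least $c(S\sqrt D)^{-1}$. The star then contributes at most $C+2\sum w_ey_e^2$ to $H'$.

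In a triangle, require the $x$-values of the $t$-th row and column to be within relative error $1/m$ of $K^{t-k}\sqrt S$ and its reciprocal, respectively. Require also $\sum R_e^2\le4k^2/D$. This has probability at least $m^{-C}$. All edges then satisfy $|M_e-M_e^*|\le C/K$, so the triangle contributes $O(\ell)$. Multiplying over the pieces proves the lower bound.

For the upper bound, let $e_h$ be the $h$-th elementary symmetric function of $(s_p^2)_p$, and put $P(t)=\sum_{h=0}^kt^he_h$.

*Case 1: $P(D)\ge\ell DS^2$.* On star edges use $(M_e-y_e)^2\ge M_e^2/2-y_e^2$. Integrating out the centres gives
$$\Phi(s)\le e^m\Big[\mathsf E_s\det\Big(\mathbf I+cD\sum_ps_p^2\eta_p\eta_p^\top\Big)^{-1/2}\Big]^q,$$
with i.i.d. standard normal $\eta_p\in\mathbb R^{k+1}$. By the Cauchy–Binet formula, the determinant is at least
$$c\sum_{|I|\le k}D^{|I|}\Big(\prod_{p\in I}s_p^2\Big)G_I,$$
where $G_I$ is the Gram determinant of $(\eta_p)_{p\in I}$. Each $G_I$ is a product of independent chi-square variables with at least two degrees of freedom, so $EG_I^{-1/2}\le C$. By convexity of $t\mapsto t^{-1/2}$, the bracket is at most $CP(D)^{-1/2}$. Thus $\Phi(s)\le e^{Cm}\ell^{-q/2}\Phi_*$.

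*Case 2: $P(K^2)\le K^{2k}\ell^{-10k}$.* Let $Z$ be the $k\times k$ submatrix of $M$ carrying a triangle, and put $f=\det(\mathbf I+K^2ZZ^\top)$. Each $h\times h$ minor of $Z$ has second moment $(h!)^2e_h$. Hence $\mathsf E_sf\le CP(K^2)$.

Suppose that $|M_e-M_e^*|\le\ell^2/K$ on all edges of the triangle. Then $Z$ is within operator distance $k\ell^2/K$ of a unit lower triangular matrix, and so
$$1\le\prod_p\big(\sigma_p(Z)+k\ell^2/K\big)\le(k\ell^2/K)^k\,2^{k/2}f^{1/2}.$$
This implies $f\ge c\ell^{6k}\mathsf E_sf$. By (F2) with degree $4k$, it has probability at most $e^{-c\ell^3}$.

Otherwise some edge contributes at least $c\ell^4$ to $H'$. Each triangle therefore gives a factor at most $e^{-c\ell^3}$, and $\Phi(s)\le e^{-cm\ell^2}$. This suffices because $\Phi_*\ge e^{-Cm\ell}$.

*In the remaining case, $s\in\mathcal G$.* Indeed, $P(D)<\ell DS^2$ and $K^4=D$ give
$$e_1\le\ell S^2,\qquad e_2\le\ell S^2/D,\qquad\sum_{h=2}^kK^{2h}e_h\le P(D)/D\le\ell S^2.$$
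Since $P(K^2)>K^2S^2\ell^{-10k}$, it follows that $e_1\ge\frac12S^2\ell^{-10k}$. Also $2e_2=e_1^2-\sum_ps_p^4\ge e_1\omega^2$. Hence $\omega^2\le4\ell^{10k+1}/D\le\Lambda/D$, and $s_1^2=e_1-\omega^2$ lies in the required range. ∎

#### Blocks

Fix a block. Let $H_0$ be its part of $H$, and let $T$ be any subset of its test observations.

**Lemma 6.** *For every $s\in\mathcal G$ and every value of the test noise, $\mathsf E_s[e^{-H_0}F_T]\ge e^{-B\Lambda^2}$.*

*Proof.* Let $\mathcal C$ be the event on which the following conditions hold.

- On each chain, $x_{i_t}$ and $x_{j_t}$ are within relative error $1/m$ of $2^{t-3d/2}$ and $2^{3d/2-t}$, respectively.
- Every inner switch vertex has $|x_i|\le1/m$.
- Summing over the block, $\sum_eN_eR_e^2\le2\omega^2\sum_eN_e$.

The block has $O(B\ell)$ vertices, and $2^{3d/2}\le\sqrt{s_1}$. So $\mathsf P_s(\mathcal C)\ge e^{-CB\ell^2}$. Since $\sum_eN_e\le CBD$, we have $H_0+\beta Q_T\le CB\Lambda$ on $\mathcal C$.

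Changing $g_i$ to $-g_i$ at every test row preserves $\mathcal C$ and negates all test entries. The noise term in $\log F_T$ therefore has $\mathsf P_s$-mean zero given $\mathcal C$. Jensen's inequality gives the lower bound $e^{-CB\Lambda}\ge e^{-B\Lambda^2}$. ∎

For a test vertex $i$, let $u_i$ be the product of the $x$-values at the ends of its light edge. Then every test edge satisfies
$$M_{ij}=\frac{u_iu_j}{x_ax_b}+R_{ij}.\tag{5}$$
Let $U$ be a set of test vertices of the block. Define $\mathcal H_U$ as the event that $s\in\mathcal G$ and
$$\frac\kappa2\le x_ax_b\le2\kappa,\qquad s_1\min(x_a^2,x_b^2)\ge1,\qquad\sum V_i\le\Lambda^{-6},\qquad\sum u_i^2\le B\Lambda^4.$$
The first sum runs over the vertices of the block and the second over its test vertices. Both omit the inner vertices of the switches of $U$.

**Lemma 7.** *For every test edge $e$ of the block, $\mathbb E\rho^U[(1+|M_e|)\mathbf 1_{\mathcal H_U^c}]$ is negligible.*

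*Proof.* By Lemmas 4–6, the normalizing constant of $\rho^U$ is at least $e^{-Cm}\Phi_*$ for every value of the test noise. By (3) and Lemma 5, the contribution of $s\notin\mathcal G$ is therefore at most $(1+\tau)e^{Cm-cm\log\ell}$.

For $s\in\mathcal G$, let $V=\sum V_i$ over the whole block. Let $E$ be the event that one of the following inequalities fails in the block:
$$H_0\le B\Lambda^3,\qquad V\le\omega^2B\Lambda^3,\qquad\sum_{i,j}R_{ij}^2\le VB\Lambda^3,\qquad\max_i|g_{i1}|\le m.\tag{6}$$
Each of the last three fails with $\mathsf P_s$-probability at most $e^{-B\Lambda^3/5}$. For the second, use (F3). For the third, use (F3) conditionally on the column variables. For the fourth, use a Gaussian tail bound.

Let $\mu'$ be the posterior of $s$ given the data outside the block, conditioned on $\mathcal G$. It is independent of the block's test noise. With $T$ the retained test observations of the block, Lemma 6 gives
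$$\rho^U[(1+|M_e|)\mathbf 1_{\mathcal G}\mathbf 1_E]\le e^{B\Lambda^2}\int\mathsf E_s\big[(1+|M_e|)\mathbf 1_Ee^{-H_0}F_T\big]\,\mu'(ds).$$
By (3) and the Cauchy–Schwarz inequality, the expectation of the right side is at most $m^Ce^{B\Lambda^2-B\Lambda^3/10}$, which is negligible.

It remains to show that $s\in\mathcal G$ and (6) imply $\mathcal H_U$. They give $V\le\Lambda^{-6}$ and $\sum R_{ij}^2\le B\Lambda^{-3}$. The light-edge terms of $H_0$ then give $\sum u_i^2\le CB\Lambda^3$. The chain terms give
$$\sum_{(i,j)\text{ in chains}}(x_ix_j-M^*_{ij})^2\le CB/\Lambda.$$
The chains are edge-disjoint, so on one of them every error is $O(\Lambda^{-1/2})$. This chain has length $O(\ell)$. Multiplying and dividing along it gives
$$x_{i_t}x_{j_{t'}}=(1+o(1))2^{t-t'}\quad\text{for all }t,t'.$$
In particular $x_ax_b=(1+o(1))\kappa$, while $x_ax_{j_0}$ and $x_{i_{3d}}x_b$ are at least $1/(2\kappa)$. Since every $|x_i|\le m\sqrt{s_1}$, inequality (1) yields $s_1x_a^2\ge1$ and $s_1x_b^2\ge1$. ∎

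#### Switches

Let $\mathcal F_U$ be generated by $s$ and the $g$-variables of all vertices except the inner vertices of the switches of $U$. Then $\mathcal H_U\in\mathcal F_U$. Under $\rho^U$, these switches are independent given $\mathcal F_U$. Each has its prior law, reweighted by its own three edges.

Call a test vertex $i$ *off* if $|u_i|\le\kappa\Lambda/\sqrt D$. Call $i\in U$ *regular* if $|u_i|\le\ell$ and $\sum_{i'}R_{ii'}^2\le\ell^2\Lambda^{-6}$, where $i'$ runs over its test neighbours outside $U$.

**Lemma 8.** *For each test vertex $i$ there is $\theta_i\ge m^{-C_0}$, depending only on the fixed data, with the following property. If $i\in U$, then on $\mathcal H_U$ and under $\rho^U(\cdot\mid\mathcal F_U)$:*

1. *the switch of $i$ has density at most $m^C$ with respect to its prior;*
2. *$i$ is regular except with negligible probability;*
3. *$i$ is off with probability at least $1-m^{-10}$;*
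4. *$c\theta_i\le\rho^U[u_i\mid\mathcal F_U]\le\rho^U[\,|u_i|\mid\mathcal F_U]\le C\theta_i$.*

*Proof.* Index the link, heavy and light edges by $0,1,2$. The conditions on the data give
$$200\ell\le w_2,\qquad25w_2\le w_1\le200\beta W\ell,\qquad y_1,y_2\in[0.9,1.1].$$
Put $\theta_i=\exp(w_2y_2^2-w_1y_1^2)$, so that $\theta_i\ge m^{-C_0}$.

Call the residuals *good* if $|R_1|,|R_2|\le\ell\Lambda^{-3}$ and $|R_0|\le\ell^2\omega$. Under the prior given $\mathcal F_U$, the variables $R_1,R_2$ are centred normal with variances at most $\Lambda^{-6}$, and (F2) applies to $R_0$. So the residuals are good except with negligible prior probability.

Fix good residuals and put
$$t_1=y_1-R_1,\quad t_2=y_2-R_2,\quad t_0=\sqrt{w_0}\,(y_0-R_0),\quad\Theta=\frac{\sqrt{w_0}}{x_ax_b}\asymp\frac{\sqrt D}\kappa.$$
Then $|t_0|\le\frac12\Lambda^{2/3}$, and $w_ht_h^2=w_hy_h^2+o(1)$ for $h=1,2$.

Let $u=u_i$, and let $v$ be the product of the $x$-values on the heavy edge. A priori, $u$ and $v$ are independent centred normal variables, with variances $s_1x_a^2$ and $s_1x_b^2$ in some order. The product of the $x$-values on the link is $uv/(x_ax_b)$. So prior density times likelihood equals $f/(2\pi s_1x_ax_b)$, where
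$$f(u,v)=\varphi(u,v)\exp\big(-w_1(v-t_1)^2-w_2(u-t_2)^2-(\Theta uv-t_0)^2\big)$$
and $e^{-(u^2+v^2)/2}\le\varphi\le1$. Define
$$\mathcal D=\{|\Theta uv|\le\Lambda^{2/3},\ |u|\le\ell\},\qquad I_h=\Theta^{-1}\ell^{-1/2}e^{-w_hy_h^2}\quad(h=1,2).$$
Note that $\theta_i=I_1/I_2$.

*Lower bounds.* The region $\{|v-t_1|\le w_1^{-1/2},\ |\Theta uv-t_0|\le1\}$ lies in $\mathcal D$. Its area is of order $\Theta^{-1}\ell^{-1/2}$, and $|u|\le1/m$ on it. Using this region, and the analogous one with $|u-t_2|\le w_2^{-1/2}$, we get
$$\int_{\mathcal D}f\ge cI_2,\qquad\int_{\mathcal D}u_+f\ge cI_1.\tag{7}$$
The normalizing constant of the switch is thus at least $m^{-C}$. Since its likelihood is at most one, statement 1 follows.

Bad residuals consequently have negligible posterior probability. The same is true of $\mathcal D^c$, where the likelihood is at most $e^{-\ell^2}$ for good residuals. Together with (F3), this proves statement 2. By the Cauchy–Schwarz inequality, these events also contribute negligibly to the mean of $|u|$.

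*Upper bound on the mass.* On $\mathcal D\cap\{|v|\ge\frac12\}$ we have $|u|\le2\Lambda^{2/3}/\Theta$, so $i$ is off. Integrating first in $u$ shows that $f$ has integral at most $CI_2$ on this set.

The set $\mathcal D\cap\{|v|<\frac12\}$ has area at most $C\Lambda/\Theta$, and $f\le e^{-0.09w_1}$ there. Since $0.09w_1-1.21w_2\ge w_2\ge200\ell$, the integral of $f$ over this set is at most $m^{-11}I_2$. This proves statement 3 and shows that $\int_{\mathcal D}f\asymp I_2$.

*Upper bound on the first moment.* By (1), the part of $\mathcal D$ with $|u|\le\Theta^{-1/3}$ contributes at most $C\kappa^{1/3}I_2=o(I_1)$ to $\int|u|f$. On the rest of $\mathcal D$ we have $|v|\le1/m$. Moreover,
$$\int e^{-(\Theta uv-t_0)^2}dv=\frac{\sqrt\pi}{\Theta|u|}.$$
So for every Borel set $J\subset\mathbb R$,
$$\int_{\mathcal D}|u|\mathbf 1_{u\in J}f\le o(I_1)+C\Theta^{-1}e^{-w_1y_1^2}\int_Je^{-w_2(u-t_2)^2}du.$$
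This is $O(I_1)$ for $J=\mathbb R$ and $o(I_1)$ for $J=(-\infty,0)$. All these estimates are uniform over good residuals. Integrating over the residuals and using (7) proves statement 4. ∎

#### Proof of Theorem 1

Fix an unobserved test edge $(i,j)$. Put $U=\{i,j\}$, $\nu=\rho^U$ and $\Gamma=\theta_i\theta_j/\kappa$. By (1), $\Gamma\ge m^{2C_0+2A+1}$.

*Step 1: the other switches are off.* Let $i'$ be another test vertex of the block. Put $U'=U\cup\{i'\}$ and $\nu'=\rho^{U'}$. Then $\nu\propto F_{T'}\nu'$, where $T'$ consists of the test observations incident to $i'$ but not to $U$. The noise in $T'$ is independent of $\nu'$.

Let $E$ be the event that $\mathcal H_{U'}$ holds and that $i'$ is off and regular with respect to $U'$. Lemmas 7 and 8 give $\mathbb E\nu'(E^c)\le2m^{-10}$. On $E$, identity (5) gives
$$Q_{T'}\le C\ell\Big(\frac{\Lambda^2}D\,B\Lambda^4+\ell^2\Lambda^{-6}\Big)\le\Lambda^{-3}.$$
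If $\nu'(F_{T'}<\frac12)\le\frac12$, then $\nu'[F_{T'}]\ge\frac14$. In all cases, therefore,
$$\nu(E^c)\le4\nu'[F_{T'}\mathbf 1_{E^c}]+2\nu'(F_{T'}<\tfrac12).$$
By (3) and (4), $\mathbb E\nu(E^c)\le m^{-9}$.

Let $\mathcal O\in\mathcal F_U$ be the event that all test vertices of the block outside $U$ are off. A union bound gives $\mathbb E\nu(\mathcal O^c)\le2m^{-8}$.

*Step 2: the mean under $\nu$.* Work on $\mathcal H_U$. By (F2) and Lemma 8(1),
$$\nu[\,|R_{ij}|\mid\mathcal F_U]\le2,\qquad\nu[M_{ij}^2\mid\mathcal F_U]\le m^C.$$
By (5), conditional independence and Lemma 8(4),
$$c\Gamma\le\nu[M_{ij}\mid\mathcal F_U]\le\nu[\,|M_{ij}|\mid\mathcal F_U]\le C\Gamma.\tag{8}$$
Lemma 7 and Markov's inequality now give $\nu[M_{ij}]\ge c\Gamma$ with probability $1-o(1)$.

*Step 3: restoring the deleted data.* Let $T$ be the set of test observations incident to $U$. Their noise is independent of $\nu$, and
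$$(\hat M_\lambda)_{ij}=\nu[M_{ij}F_T]/\nu[F_T].$$
Since $(i,j)$ is unobserved, each observation in $T$ has one endpoint outside $U$. Suppose that $\mathcal H_U$ and $\mathcal O$ hold and that $i,j$ are regular. Then (5) gives
$$Q_T\le C\ell\Big(B\ell^2\frac{\Lambda^2}D+\ell^2\Lambda^{-6}\Big)\le\Lambda^{-3}.$$
By (4) and (8), this event contributes $o(\Gamma)$ to $\mathbb E\nu[\,|M_{ij}|\,|F_T-1|\,]$.

Elsewhere we use $\mathbb E|F_T-1|\le2$, and there are three contributions.

- The event $\mathcal H_U^c$ contributes negligibly, by Lemma 7.
- The event $\mathcal H_U\cap\mathcal O^c$ contributes $O(\Gamma m^{-8})$, by (8) and Step 1.
- Failure of regularity on $\mathcal H_U$ contributes negligibly, by Lemma 8(2) and the Cauchy–Schwarz inequality.

Hence $\mathbb E\big|\nu[M_{ij}F_T]-\nu[M_{ij}]\big|=o(\Gamma)$. By (3), we also have $\nu[F_T]\le m$ with probability at least $1-1/m$. So, with probability $1-o(1)$,
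$$(\hat M_\lambda)_{ij}\ge c\Gamma/m\ge m^{2A}\ge n^A.$$

*Step 4: counting.* This estimate is uniform over the unobserved test edges, which make up at least a third of all test edges. By Markov's inequality, with probability $1-o(1)$ it holds on at least a quarter of all test edges. These edges have $M^*_{ij}=0$, and their total mass is at least
$$\Lambda^{-12}/5=\ell^{-132k}/5\ge(\log n)^{-133r}.$$
All estimates are uniform over the data we fixed, so the conditioning can be removed. ∎

#### Proof of Proposition 3

Put $\alpha=2\beta\sigma^2$ and $\beta'=\beta(1-\alpha)$. The measure $\hat\rho_\lambda$ is the $\alpha$-fractional posterior. In our Gaussian model, Theorem 2.6 of Alquier and Ridgway (2020) states that, for every fixed probability measure $\rho$,
$$\mathbb E\int-\log\Big(\sum_e\Pi_ee^{-\beta'(M_e-M_e^*)^2}\Big)\hat\rho_\lambda(dM)\le\beta\int\|M-M^*\|_{F,\Pi}^2\,d\rho+\frac{KL(\rho,\pi)}n.$$
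We have $-\log t\ge1-t$ and $1-e^{-\beta't^2}\ge\frac14(1-e^{-4\beta'})\min(t^2,4)$. So the integrand on the left is at least a constant times $\|\operatorname{clip}(M)-M^*\|_{F,\Pi}^2$.

Take $\rho=\pi(\cdot-M^*)$. The integral on the right equals $\tau^2$. Lemma 2 of Dalalyan (2020) gives $KL(\rho,\pi)\le4r(m+1)\log(1+\|M^*\|_F/\tau)$, and $\|M^*\|_F\le m$. ∎

## References

- Aldous, D. (1981). Representations for partially exchangeable arrays of random variables. *J. Multivariate Anal.* 11.
- Alquier, P. and Ridgway, J. (2020). Concentration of tempered posteriors and of their variational approximations. *Ann. Statist.* 48. arXiv:1706.09293.
- Dalalyan, A. (2020). Exponential weights in multivariate regression and a low-rankness favoring prior. *Ann. Inst. H. Poincaré Probab. Statist.* 56.
- Dawid, A. P. (1981). Some matrix-variate distribution theory: notational considerations and a Bayesian application. *Biometrika* 68.
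- Gillis, N. and Glineur, F. (2011). Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.* 32.
- Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- Kallenberg, O. (1988). Some new representations in bivariate exchangeability. *Probab. Theory Related Fields* 77.
- Klopp, O. (2014). Noisy low-rank matrix completion with general sampling distribution. *Bernoulli* 20.
- Koltchinskii, V., Lounici, K. and Tsybakov, A. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.* 39.
- Mai, T. T. (2021). PAC-Bayesian matrix completion with a spectral scaled Student prior. arXiv:2104.08191.
- Mai, T. T. and Alquier, P. (2015). A Bayesian approach for noisy matrix completion: optimal rate under general sampling distribution. *Electron. J. Stat.* 9. arXiv:1408.5820.
- Mai, T. T. and Alquier, P. (2022). Optimal quasi-Bayesian reduced rank regression with incomplete response. arXiv:2206.08619.
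- Razin, N. and Cohen, N. (2020). Implicit regularization in deep learning may not be explainable by norms. *NeurIPS*.
- Salakhutdinov, R. and Mnih, A. (2008). Bayesian probabilistic matrix factorization using Markov chain Monte Carlo. *ICML*.
- Salakhutdinov, R. and Srebro, N. (2010). Collaborative filtering in a non-uniform world: learning with the weighted trace norm. *NeurIPS*.
- Suzuki, T. (2015). Convergence rate of Bayesian tensor estimator and its minimax optimality. *ICML*.
- Yang, L., Fang, J., Duan, H., Li, H. and Zeng, B. (2018). Fast low-rank Bayesian matrix completion with hierarchical Gaussian prior models. *IEEE Trans. Signal Process.* 66.
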